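\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\Jv}{J_{\mathrm{vol}}}

\begin{document}
\title{A Replanning-Rate Theorem for World-Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Predictive control with a learned world model saves computation by reusing a cached plan. Existing analyses bound the regret of particular reuse rules, but do not say how many replans a given performance requires. We determine this trade-off as the model mismatch $\delta$ tends to zero. For a smooth controllable model, consider all controllers that replan at rate $r/\log(1/\delta)$ and keep their predictions accurate on average. Their least average cost converges to the least cost of a periodic orbit with Lyapunov exponent below $r$. The lower bound covers arbitrary triggers and planners, and a fixed-step schedule attains it. If the model is invertible and the actions can steer the direction of an error, the accuracy requirement can be dropped. The trade-off is then a linear program in which sensitivity enters only through the Jacobian determinant. For regulation at an unstable equilibrium, we find three regimes with constant, inverse-logarithmic and polynomially small regret.
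\keywords{Replanning \and World models \and Model predictive control \and Lyapunov exponents \and Fundamental limits.}
\end{abstract}

\section{Introduction}
A predictive controller built on a learned world model spends most of its computation on planning. It can plan less often by executing a cached action sequence, but prediction errors then grow unchecked until the next replan. Cheng et al.\ \cite{adarep} treat the replanning cadence as a design variable. They bound the regret of fixed-step and threshold reuse in terms of mismatch and Lipschitz constants. Their trigger, AdaReP, removes over 80\% of the planner queries in a robot study.

Those bounds are sufficient conditions, valid in a tube around the optimal trajectory. They leave the underlying question open: \emph{what is the best performance that a given replanning budget allows, and which property of the model determines it?}

We answer this question for long episodes and small mismatch. An error of size $\delta$ that grows at exponential rate $\lambda$ becomes visible after $\log(1/\delta)/\lambda$ steps, so the natural budget is $r/\log(1/\delta)$ replans per step. Such a budget suffices to follow any periodic orbit whose exponent is below $r$. Our main result is that no controller with accurate predictions does better. The difficulty is that a controller may use aperiodic plans, trigger on the entire state history, and rely on nonlinear effects to keep errors small. We show that its behavior under a suitable mismatch sequence always contains the pieces of an equally good periodic orbit.

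The exponent is itself under the planner's control. In a nonlinear model, a rare maneuver can turn an expanding error direction into a contracting one at negligible average cost. Only the growth of volume cannot be removed in this way, and this leads to an explicit formula.

The paper makes three contributions.
\begin{itemize}
\item We prove an \textbf{exact rate--cost law} for smooth controllable models, with no stability, hyperbolicity, convexity or genericity assumption (Theorem~\ref{thm:main}).
\item When error directions can be steered, we show that the law holds for all controllers and reduces to a \textbf{linear program} (Theorem~\ref{thm:lp}). We verify the steering condition for generic underdamped mechanical models.
\item We identify \textbf{three regret regimes} at an unstable equilibrium (Theorem~\ref{thm:phases}). The middle one can be reached only by leaving a small tube around the optimum.
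\end{itemize}

\section{Related Work}
\paragraph{Plan reuse and regret.}
The analysis in \cite{adarep} builds on the perturbation framework of Lin et al.\ \cite{lin}. Musavi et al.\ \cite{musavi} bound the regret of skipping updates in time-varying MDPs. Guarantees for action chunking assume open-loop contraction \cite{chunk}, which measurements on manipulation tasks seldom confirm \cite{goyal}. Event-triggered control \cite{heemels} and minimum-attention control \cite{brockett} also seek to economize on feedback. We are not aware of a matching converse for the number of replans in a general nonlinear model.

\paragraph{Information limits in control.}
Data-rate theorems count bits \cite{nair}. For nonlinear systems, Da Silva and Kawan \cite{dasilva} compute the rate needed for invariance under uniform hyperbolicity. Garcia, Kawan and Y\"uksel \cite{garcia} bound channel capacity from below by a mean log-determinant, and our volume argument follows their idea. Atay, Chandrasekaran and Kostina \cite{atay} bound the trade-off between bit rate and cost up to a logarithmic gap. A replan reads the exact state and so carries unlimited information. These results therefore do not limit the replanning rate.

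\paragraph{Tools from dynamics.}
Our converse uses Yomdin's bound on local volume growth \cite{yomdin}, whose version for curves we reprove. Lowering an exponent by exchanging expanding and contracting directions is an idea of Ma\~n\'e, developed by Bochi and Viana \cite{bv}. Bochi and Morris \cite{bm} use it to relate the lower spectral radius of perturbed matrix sets to determinants, and Lemma~\ref{lem:balance} adapts their mechanism. A related determinant condition governs vibrational stabilization \cite{meerkov}. Periodic approximation of average-cost problems is classical \cite{ck}, as is deducing controllability from recurrence \cite{jurdjevic}.

\section{Problem Setup}
States lie in $\R^n$, and actions lie in a closed subset $\U$ of a Euclidean space. Starting from a fixed $x_0$, the true system follows the model $\hat g$ up to a mismatch:
\begin{equation}
x_{t+1}=\hat g(x_t,u_t)+w_t,\qquad \norm{w_t}\le\delta<1 .
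\end{equation}
The stage cost is $f(x_t,u_t)$. We write $\Lambda\coloneqq\log(1/\delta)$.

A \emph{controller} is any deterministic rule that observes $x_0,\dots,x_t$ and decides whether to replan at time $t$. It always plans at time $0$. A replan at time $s$ produces predicted states and actions $(y_t,v_t)_{t\ge s}$, which may depend on the history in any way. A finite plan is extended arbitrarily. The latest plan determines the action $u_t=v_t$ and the deviation $d_t\coloneqq\norm{x_t-y_t}$.

For a per-step quantity $a_t$, define its worst-case average
\[
\avg a\coloneqq\limsup_{T\to\infty}\frac1T\sup_w\sum_{t<T}a_t .
\]
The \emph{replanning rate} is this average for the indicator of a replan. We study
\begin{equation}
V_{\delta,\epsilon}(r)\coloneqq\inf\bigl\{\avg f:\ \text{replanning rate}\le r/\Lambda,\ \avg d\le\epsilon\bigr\},
\end{equation}
and write $V_\delta(r)$ when there is no constraint on $\avg d$. Every trigger that replans once the state deviation exceeds a tolerance of at most $\epsilon$ satisfies $\avg d\le\epsilon$. This includes fixed thresholds and AdaReP with a state monitor, around any planner.

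We make three standing assumptions.
\begin{description}
\item[(A1) Smooth model.] The map $\hat g$ is $C^\infty$, and each derivative $\partial_x^i\hat g$ with $i\ge1$ is bounded on $\R^n\times\U$.
\item[(A2) Coercive cost.] The function $f\ge0$ is continuous with compact sublevel sets.
\item[(A3) Controllability.] For each bounded set $K$ there is $H$ such that the model can be steered between any two states of $K$ by at most $H$ actions of norm at most $H$. We call such a path a \emph{connector}.
\end{description}

A \emph{loop} $\gamma$ is a model trajectory of length $|\gamma|=P\ge1$ that ends where it starts. Its Jacobian, with the actions held fixed, is
\[
D(\gamma)\coloneqq\partial_x\hat g(x_{P-1},u_{P-1})\cdots\partial_x\hat g(x_0,u_0).
\]
Let $\bar f(\gamma)$ be its mean cost. Its \emph{Lyapunov exponent} is $\lambda(\gamma)\coloneqq P^{-1}\log\varrho(D(\gamma))$, where $\varrho$ denotes the spectral radius.

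\section{Optimal Replanning under Model Mismatch}
We state the results here and prove them in Appendix~\ref{app:proofs}.

\subsection{The trade-off for a general model}
Define
\begin{equation}
J(r)\coloneqq\inf\{\bar f(\gamma):\lambda(\gamma)<r\},\qquad r_{\min}\coloneqq\inf_\gamma\lambda(\gamma),
\end{equation}
with $\inf\emptyset=\infty$. The function $J$ is convex and nonincreasing.

\begin{theorem}[Replanning-rate theorem]\label{thm:main}
Under (A1)--(A3), for every $r\ge0$ with $r\ne r_{\min}$,
\[
\lim_{\epsilon\to0}\liminf_{\delta\to0}V_{\delta,\epsilon}(r)
=\lim_{\epsilon\to0}\limsup_{\delta\to0}V_{\delta,\epsilon}(r)=J(r).
\]
When $J(r)$ is finite, it is approached by the fixed-step controller of Algorithm~\ref{alg}, whose deviation tends to zero uniformly in time and in the mismatch sequence.
\end{theorem}

\begin{algorithm}[t]
\caption{Fixed-step replanning along a loop}\label{alg}
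\begin{algorithmic}[1]
\Require budget $r\ge0$, mismatch level $\delta$, loop $\gamma$ with $\lambda(\gamma)<r$
\State $m\gets\lceil\Lambda/r\rceil$, or $m\gets\infty$ if $r=0$
\For{$s=0,m,2m,\dots$}
\State Find a connector from $x_s$ to the starting state of $\gamma$
\State Cache the states and actions of the connector, followed by repetitions of $\gamma$
\State Execute the first $m$ cached actions
\EndFor
\end{algorithmic}
\end{algorithm}

For the lower bound, the mismatch acts at most once per plan. We choose it so that the Jacobian along the resulting trajectory is at most about $1/\delta$, unless the predictions become inaccurate. Between disturbances the system follows the model exactly. Joining these pieces over an episode with $N$ replans gives a loop whose Jacobian is at most about $\delta^{-N}$ and whose mean cost is at most about that of the controller.

\subsection{From sensitivity to volume}
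The exponent $\lambda(\gamma)$ is not a sum of per-step terms, which makes $J$ awkward to compute. Two further conditions remove this difficulty.
\begin{description}
\item[(A4) Invertibility.] $|\det\partial_x\hat g|$ is bounded below by a positive constant on $\R^n\times\U$.
\item[(A5) Steerable error directions.] There are a state $x_\circ$ and a constant $H$ such that any line through the origin of $\R^n$ is mapped to any other by the Jacobian of some loop at $x_\circ$ with at most $H$ actions of norm at most $H$.
\end{description}
Put $\ell(x,u)\coloneqq\frac1n\log|\det\partial_x\hat g(x,u)|$. Let $\mathcal M$ be the set of compactly supported probability measures on $\R^n\times\U$ under which $x$ and $\hat g(x,u)$ have the same law.

\begin{theorem}[Volume formula]\label{thm:lp}
Under (A1)--(A5), for every $r\ge0$ with $r>r_{\min}$,
\begin{equation}\label{eq:lp}
\lim_{\delta\to0}V_\delta(r)=J(r)=\inf\Bigl\{\int f\,d\mu:\ \mu\in\mathcal M,\ \int\ell\,d\mu\le r\Bigr\}.
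\end{equation}
Moreover, $r_{\min}=\inf_{\mu\in\mathcal M}\int\ell\,d\mu$.
\end{theorem}

The left side of \eqref{eq:lp} ranges over all controllers, including those that stop predicting the state. On the right, the budget is a single linear constraint. Its Lagrange multiplier $\beta\ge0$ replaces the stage cost by $f+\beta\ell$, so the budget acts as a log-determinant penalty on the planner.

\subsection{Regret regimes at an unstable equilibrium}
Let $z^*=(x^*,u^*)$ be an equilibrium of the model, with $u^*$ in the interior of $\U$. Suppose that
\[
c_1\norm{(x,u)-z^*}^2\le f(x,u)\le c_2\norm{(x,u)-z^*}^2
\]
for some $c_1,c_2>0$. Suppose also that the linearization $(A,B)$ at $z^*$ is controllable and that $\lambda^*\coloneqq\log\varrho(A)>0$. A locally stabilizing linear feedback has average cost $O(\delta^2)$, and so does the clairvoyant optimum. Hence $V_\delta(r)$ is the best dynamic regret per step, up to $O(\delta^2)$. Define $r_c\coloneqq\inf\{r:J(r)=0\}\le\lambda^*$.

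\begin{theorem}[Three regimes]\label{thm:phases}
In this setting, assume (A1)--(A3), fix $r\ge0$, and let $\delta\to0$.
\begin{enumerate}
\item[(i)] If $r<r_c$, then $V_\delta(r)$ stays bounded away from zero.
\item[(ii)] If $r_c<r<\lambda^*$, then $V_\delta(r)\to0$ and $V_\delta(r)=\Omega(1/\Lambda)$.
\item[(iii)] If $r>\lambda^*$, then $V_\delta(r)=\delta^{\,2(1-\lambda^*/r)+o(1)}$.
\end{enumerate}
If (A4) and (A5) also hold, then $r_c=\frac1n\log|\det A|$, and $V_\delta(r)=\Theta(1/\Lambda)$ in (ii).
\end{theorem}

\section{Examples and Consequences}
\subsection{Main Examples}
\paragraph{An explicit curve.}
Take $n=1$, $\U=\R$, $\hat g(x,u)=\int_0^xe^{\cos s}\,ds+u$ and $f=x^2+\hat g(x,u)^2$. All five assumptions hold, and $\ell=\cos x$. For $\mu\in\mathcal M$ we have $\int f\,d\mu=2\int x^2d\mu$. Now $x^2\ge\arccos^2(\cos x)$, and $\arccos^2$ is convex and decreasing. Jensen's inequality and the fixed point $x=\arccos r$ therefore give
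\[
\lim_{\delta\to0}V_\delta(r)=2\arccos^2r\qquad(0\le r\le1).
\]

\paragraph{Mechanical models.}
Let $x=(q,p)$ with $q,p\in\R^{n/2}$, let the actions be unconstrained, and consider
\begin{equation}\label{eq:mech}
p^+=ap-\nabla W(q)+\Gamma u,\qquad q^+=q+p^+,\qquad 0<a<1 .
\end{equation}
The potential $W$ is smooth, with bounded derivatives of each order at least two. Then (A1) and (A4) hold, with $\ell\equiv\frac12\log a<0$. Call a rest point $q_e$ \emph{regular} if its linearization is controllable and has eigenvalues $\sqrt a\,e^{\pm\mathrm i\vartheta_i}$, where the numbers $\pm2\vartheta_i$ and $\pm\vartheta_i\pm\vartheta_j$ ($i<j$) are distinct modulo $2\pi$.

\begin{proposition}\label{prop:mech}
Suppose \eqref{eq:mech} has a regular rest point $q_e$. Then (A5) holds unless $\nabla^3W(q_e)$ lies in a finite union of proper linear subspaces determined by the linearization. For $n=2$, it suffices that $W'''(q_e)\ne0$.
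\end{proposition}

The proposition allows a single actuator. If $\Gamma$ is invertible, (A3) is automatic, since any state can be reached in two steps. Whenever (A3) and (A5) hold for \eqref{eq:mech}, the constraint in \eqref{eq:lp} is inactive for every $r\ge0$. For every admissible cost, one plan is then asymptotically as good as any budget $r$.

\paragraph{The inverted pendulum.}
Take $W=g_0\cos q$ with $g_0>(1-\sqrt a)^2$, $\Gamma=1$ and $f=q^2+p^2+u^2$. A constant torque can hold any angle $q_e$, and there $2\sqrt a\cos\vartheta=1+a-W''(q_e)$. So some rest point is regular and has $W'''(q_e)\ne0$. By Theorem~\ref{thm:phases}, the optimal regret for balancing upright is $\Theta(1/\Lambda)$ for all $0\le r<\lambda^*$, including no replanning at all. In the linearized pendulum, every loop has exponent $\lambda^*$. There $r_c=\lambda^*$, and the middle regime disappears.

\subsection{Analysis and Discussion}
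\paragraph{Adaptive timing gives no gain in the limit.}
Once the planner is chosen for the budget, a fixed cadence attains $J(r)$. This is compatible with the gains reported in \cite{adarep}, which concern a fixed planner and finite mismatch.

\paragraph{Local analysis can overstate the need for replanning.}
The fixed-step bound of \cite{adarep} contains a product of Lipschitz constants, which grows at rate at least $\log\norm A\ge\lambda^*$ at an equilibrium. Lemma~\ref{lem:escape} shows that staying in a small tube does require $r$ close to $\lambda^*$ or larger. Vanishing regret needs only $r>r_c$.

\paragraph{Scope.}
The results concern worst-case mismatch, with $T\to\infty$ before $\delta\to0$. Convergence can be logarithmically slow, and we give no efficient method for finding the loops. Assumption (A1) excludes hard contacts. Without (A4) and (A5), we do not determine the whole curve for controllers with inaccurate predictions.

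\section{Conclusion}
A budget of $r/\log(1/\delta)$ replans per step lets an accurately predicting controller match the periodic orbits with Lyapunov exponent below $r$, and no better ones. When an invertible model can steer its error directions, the exponent may be replaced by volume growth and the trade-off becomes a linear program. In this limit, the savings come from choosing trajectories that suit the budget.

\begin{thebibliography}{99}
\bibitem{atay} Atay, E.U., Chandrasekaran, V., Kostina, V.: Rate-cost tradeoffs in nonlinear control. arXiv:2604.20369 (2026)
\bibitem{bm} Bochi, J., Morris, I.D.: Continuity properties of the lower spectral radius. Proc. London Math. Soc. 110 (2015)
\bibitem{bv} Bochi, J., Viana, M.: The Lyapunov exponents of generic volume-preserving and symplectic maps. Ann. of Math. 161 (2005)
\bibitem{brockett} Brockett, R.W.: Minimum attention control. In: IEEE CDC (1997)
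\bibitem{adarep} Cheng, Y., Ma, X., Wang, X., Yang, M., Su, R., Liu, H., Chen, X., Li, S., Li, Q.: AdaReP: Adaptive re-planning under model mismatch for neural world-model predictive control. arXiv:2606.23079 (2026)
\bibitem{ck} Colonius, F., Kliemann, W.: Infinite time optimal control and periodicity. Appl. Math. Optim. 20 (1989)
\bibitem{dasilva} Da Silva, A., Kawan, C.: Invariance entropy of hyperbolic control sets. arXiv:1408.2416 (2014)
\bibitem{garcia} Garcia, N., Kawan, C., Y\"uksel, S.: Ergodicity conditions for controlled stochastic nonlinear systems under information constraints: A volume growth approach. arXiv:1912.06351 (2019)
\bibitem{goyal} Goyal, A.: Measuring the stability assumption behind action chunking. arXiv:2610.01626 (2026)
\bibitem{heemels} Heemels, W.P.M.H., Johansson, K.H., Tabuada, P.: An introduction to event-triggered and self-triggered control. In: IEEE CDC (2012)
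\bibitem{jurdjevic} Jurdjevic, V.: Geometric Control Theory. Cambridge University Press (1997)
\bibitem{lin} Lin, Y., Hu, Y., Qu, G., Li, T., Wierman, A.: Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity. In: NeurIPS (2022)
\bibitem{meerkov} Meerkov, S.M.: Principle of vibrational control: Theory and applications. IEEE Trans. Automat. Control 25 (1980)
\bibitem{musavi} Musavi, N., Puthumanaillam, G., Hernandez, R., Schafer, W., Ornik, M.: When should a robot replan? Regret-guided update scheduling in time-varying MDPs. arXiv:2606.16972 (2026)
\bibitem{nair} Nair, G.N., Fagnani, F., Zampieri, S., Evans, R.J.: Feedback control under data rate constraints: An overview. Proc. IEEE 95 (2007)
\bibitem{yomdin} Yomdin, Y.: Volume growth and entropy. Israel J. Math. 57 (1987)
\bibitem{chunk} Zhang, T.T., Pfrommer, D., et al.: Imitation learning in continuous action spaces: Mitigating compounding error without interaction. arXiv:2507.09061 (2025)
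\end{thebibliography}

\appendix
\section{Overview}
Appendix~\ref{app:notation} fixes notation. Appendices~\ref{app:upper} and~\ref{app:lower} prove the two halves of Theorem~\ref{thm:main}. The remaining parts prove Theorem~\ref{thm:lp}, Theorem~\ref{thm:phases} and Proposition~\ref{prop:mech}, in that order.

\section{Detailed Theoretical Results}\label{app:proofs}
\subsection{Assumptions and notation}\label{app:notation}
Assumptions (A1)--(A3) are in force up to the end of Appendix~\ref{app:phases}. Fix $L\ge2$ bounding $\partial_x\hat g$ and $\partial_x^2\hat g$. The connectors between states of a given bounded set stay in a compact set, so their costs and Jacobians are uniformly bounded. For fixed actions $v_0,v_1,\dots$, let $\Phi_j(z)$ be the model state after $j$ steps from $z$. We write $\gamma^b$ for $b$ repetitions of a loop.

Under (A4), let $\bar\ell(\gamma)$ be the mean of $\ell$ along $\gamma$, and put
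\[
\Jv(r)\coloneqq\inf\{\bar f(\gamma):\bar\ell(\gamma)<r\}.
\]
Since $|\det D|^{1/n}\le\varrho(D)$, we have $\bar\ell(\gamma)\le\lambda(\gamma)$ and $\Jv\le J$.

\begin{lemma}[Time sharing]\label{lem:convex}
The function $J$ is convex, finite and continuous on $(r_{\min},\infty)$, and infinite elsewhere. Under (A4), the closure $\mathcal S$ of the set of pairs $(\bar f(\gamma),\bar\ell(\gamma))$ is convex.
\end{lemma}
\begin{proof}
Join $\gamma_1^{b_1}$ and $\gamma_2^{b_2}$ into one loop using two fixed connectors. Let $b_1,b_2\to\infty$ so that the fraction of time spent on $\gamma_1$ tends to $\alpha\in(0,1)$. The means $\bar f$ and $\bar\ell$ converge to the corresponding convex combinations. By submultiplicativity of the norm and Gelfand's formula, the upper limit of the exponent is at most $\alpha\lambda(\gamma_1)+(1-\alpha)\lambda(\gamma_2)$. This proves both convexity claims. A finite convex function on an open interval is continuous. \qed
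\end{proof}

\subsection{Executing a loop}\label{app:upper}
\begin{lemma}[Deviation under fixed-step reuse]\label{lem:exec}
Fix a compact $Z\subset\R^n\times\U$, $r\ge0$ and $\theta\in(0,1)$. Put $\kappa=(1-\theta)/4$. The following holds for all sufficiently small $\delta$. Let $\gamma$ be a loop in $Z$ of length $P$, with
\begin{equation}\label{eq:goodloop}
P\le\frac{\kappa\Lambda}{2\log L},\qquad\norm{D(\gamma)}\le\tfrac14e^{\theta rP}.
\end{equation}
Then Algorithm~\ref{alg} keeps $d_t\le\delta^\kappa$ for all $t$ and $w$. All its replans start in a bounded set that depends only on $Z$ and $x_0$.
\end{lemma}
\begin{proof}
Let $K$ consist of $x_0$ and all states within distance $1$ of a state of $Z$. Take $H\ge1$ from (A3), and consider a plan issued from $K$. During its connector the deviation is at most $C_0\delta$, where $C_0=L^H\ge2$.

Put $G=L^{2P}\le\delta^{-\kappa}$. Suppose a pass around $\gamma$ starts with deviation $E$. After $t\le P$ steps, the deviation is at most $L^t(E+\delta)$. Linearizing each step along $\gamma$ shows that the deviation $E'$ at the end of the pass satisfies
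\begin{align*}
E'&\le\norm{D(\gamma)}E+\sum_{t<P}L^{P-1-t}\bigl(L^{2t+1}(E+\delta)^2+\delta\bigr)\\
&\le\norm{D(\gamma)}E+G(E+\delta)^2+L^P\delta .
\end{align*}
Therefore
\begin{equation}\label{eq:pass}
G(E+\delta)\le\tfrac14\quad\Longrightarrow\quad E'\le\tfrac12e^{\theta rP}E+G\delta .
\end{equation}

We claim that pass $i\ge0$ starts with $E_i\le C_0G\delta e^{\theta rPi}$, as long as $iP\le m$. This holds for $i=0$. Assume it for $i$. Since $e^{\theta rPi}\le e^r\delta^{-\theta}$, also when $r=0$, we get
\[
G(E_i+\delta)\le(C_0e^r+1)\delta^{2\kappa}\le\min\{\tfrac14,\delta^\kappa\}
\]
for small $\delta$. So the deviation is at most $\delta^\kappa$ throughout pass $i$. Also, \eqref{eq:pass} and $C_0\ge2$ give the claim for $i+1$. Finally, $m>H$ for small $\delta$, so the next replan again starts in $K$. \qed
\end{proof}

\subsection{The converse}\label{app:lower}
The first lemma is Yomdin's estimate \cite{yomdin} for curves, stated for a sequence of maps.

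\begin{lemma}[Local length growth]\label{lem:yomdin}
For each $\eta>0$ there are $\varepsilon\in(0,1]$ and $C$ with the following property. Take any actions, any points $c_1,\dots,c_j$, and any segment $I$ of length at most $\varepsilon$ with unit direction $\xi$. Let $I'$ be the set of $z\in I$ with $\norm{\Phi_i(z)-c_i}\le\varepsilon$ for $1\le i\le j$. Then
\[
\int_{I'}\norm{D\Phi_j(z)\xi}\,dz\le Ce^{\eta j}.
\]
\end{lemma}
\begin{proof}
Fix an integer $k\ge2$ with $(\log L)/k\le\eta/2$. Call a curve on an interval \emph{tame} if, after affine reparametrization by $[0,1]$, its derivatives of orders $1,\dots,k$ have norm at most $\varepsilon$. A tame curve has length at most $\varepsilon$, and $I$ is tame.

Let $\sigma:[0,1]\to\R^n$ be tame, let $F$ be a composition of $b$ model steps, and let $c\in\R^n$. The $k$th derivative of $F\circ\sigma$ is $DF\,\sigma^{(k)}$ plus terms containing at least two factors that are derivatives of $\sigma$. By (A1), its norm is at most $2L^b\varepsilon$ if $\varepsilon\le\varepsilon(b,k)$, uniformly in the actions. Cut $[0,1]$ into $\lceil(2L^b)^{1/k}\rceil\le3L^{b/k}$ equal intervals. On each, the reparametrized curve $h$ satisfies $\norm{h^{(k)}}_\infty\le\varepsilon$.

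Let $Q$ be the Taylor polynomial of $h$ at $0$ of degree $k-1$, so that $\norm{h-Q}_\infty\le\varepsilon$. The set $\{\norm{h-c}\le\varepsilon\}$ lies in $\{\norm{Q-c}^2\le4\varepsilon^2\}$, which is a union of at most $2k$ intervals. On each of these, $\norm{h-c}\le3\varepsilon$. Reparametrizing again does not increase the $k$th derivative. The interpolation inequality
\[
\norm{h^{(i)}}_\infty\le C_k\bigl(\norm{h-c}_\infty+\norm{h^{(k)}}_\infty\bigr)\quad\text{on }[0,1],\qquad 1\le i\le k,
\]
with $C_k\ge1$, shows that a further cut into $\lceil4C_k\rceil$ equal parts gives tame curves.

Thus the parameters with $\norm{F\circ\sigma-c}\le\varepsilon$ are covered by at most $C'L^{b/k}$ intervals on which $F\circ\sigma$ is tame, where $C'$ does not depend on $b$. Choose $b$ with $C'\le e^{\eta b/2}$, and then choose $\varepsilon$. Apply the covering $\lfloor j/b\rfloor$ times, with centers $c_b,c_{2b},\dots$. It covers $I'$ by at most $e^{\eta j}$ intervals whose images are tame. The remaining steps multiply lengths by at most $L^b$. \qed
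\end{proof}

\begin{lemma}[Choice of the disturbance]\label{lem:kick}
For each $\eta>0$ there is $C_\eta$ such that the following holds for all $\delta\in(0,1)$, all $x$, all action sequences and all points $y_1,y_2,\dots$.
\begin{enumerate}
\item[(a)] Some $z$ with $\norm{z-x}\le\delta$ satisfies, for all $j\ge0$,
\[
\log\norm{D\Phi_j(z)}\le\Lambda+C_\eta+\eta j+C_\eta\sum_{i=1}^j\norm{\Phi_i(z)-y_i}.
\]
\item[(b)] Under (A4), some $z$ with $\norm{z-x}\le\delta$ satisfies, for all $j\ge0$,
\[
\tfrac1n\log|\det D\Phi_j(z)|\le\Lambda+C_\eta+\eta j+2\log(1+\norm{\Phi_j(z)}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply Lemma~\ref{lem:yomdin} with $\eta/3$, and put $h=\varepsilon/\sqrt n$. Let $\iota_i(z)\in\mathbb Z^n$ be the coordinatewise rounding of $(\Phi_i(z)-y_i)/h$. Then
\[
\norm{\Phi_i(z)-y_i-h\iota_i(z)}\le\varepsilon,\qquad\norm{\iota_i(z)}\le2\norm{\Phi_i(z)-y_i}/h .
\]
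Choose $\beta>0$ with $\sum_{\iota\in\mathbb Z^n}e^{-\beta\norm\iota}\le e^{\eta/3}$, and let $\omega_j(z)=\exp(-\beta\sum_{i=1}^j\norm{\iota_i(z)})$. Use Lemma~\ref{lem:yomdin} for each value of $(\iota_1,\dots,\iota_j)$ and sum with these weights. This gives
\[
\int_I\norm{D\Phi_j(z)\xi}\,\omega_j(z)\,dz\le Ce^{2\eta j/3}.
\]

The cube of side $\delta h$ centered at $x$ lies within distance $\delta$ of $x$. Bound $\norm{D\Phi_j}$ by the sum of the norms of its columns, and integrate each column along the corresponding axis. The average of $\norm{D\Phi_j}\omega_j$ over the cube is then at most $nCe^{2\eta j/3}/(\delta h)$. Hence the average of
\[
\sum_{j\ge0}e^{-\eta j}\norm{D\Phi_j(z)}\,\omega_j(z)
\]
is at most $C''/\delta$, where $C''$ depends only on $\eta$ and the model. At some $z$ the sum, and therefore each of its terms, is at most $C''/\delta$. Taking logarithms proves (a).

(b) By (A1) and (A4), the inverse of $\partial_x\hat g$ is bounded. Hadamard's global inverse function theorem makes each $\hat g(\cdot,u)$ a diffeomorphism of $\R^n$. A change of variables gives
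\[
\int_{\norm{z-x}\le\delta}\frac{|\det D\Phi_j(z)|}{(1+\norm{\Phi_j(z)})^{n+1}}\,dz\le\int_{\R^n}\frac{dy}{(1+\norm y)^{n+1}}<\infty .
\]
Multiply by $e^{-\eta j}$ and sum over $j$. At some point of the ball, the summed integrand is $O(\delta^{-n})$. Take logarithms and divide by $n$. \qed
\end{proof}

\begin{proposition}[From a controller to a loop]\label{prop:converse}
For all $r\ge0$ and $\epsilon,\eta>0$,
\[
\liminf_{\delta\to0}V_{\delta,\epsilon}(r)\ge J(r+3\eta+2C_\eta\epsilon).
\]
Under (A4), also $\liminf_{\delta\to0}V_\delta(r)\ge\Jv(r+3\eta)$.
\end{proposition}
\begin{proof}
Let $c$ be a finite number above the lower limit; if there is none, there is nothing to prove. For arbitrarily small $\delta$ there is a feasible controller with $\avg f<c$. Fix $R>c$ and put $Z=\{f\le R\}$. Let $K$ be a bounded set containing the states of $Z$ and the unit neighborhood of $\hat g(Z)$.

\emph{The mismatch sequence.} Under each plan, wait for the first time $t_1$, if any, with $(x_{t_1},u_{t_1})\in Z$. Apply Lemma~\ref{lem:kick}(a) to $x=\hat g(x_{t_1},u_{t_1})$, the cached actions $v_{t_1+1},v_{t_1+2},\dots$, and the cached predictions $y_{t_1+2},y_{t_1+3},\dots$. Set $w_{t_1}=z-x$. At all other times set $w_t=0$. Since the controller is deterministic, this recursion defines one admissible sequence $w$. For large $T$, the number $N$ of plans issued before $T$ and the resulting trajectory satisfy
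\[
N\le(r+\eta)T/\Lambda,\qquad\sum_{t<T}f(x_t,u_t)\le cT,\qquad\sum_{t<T}d_t\le2\epsilon T .
\]

\emph{The loop.} For each plan with $t_1<T$, let $t_2$ be the last time before $T$ at which this plan is in force and $(x_t,u_t)\in Z$. If $t_2>t_1$, keep the piece $x_{t_1+1},\dots,x_{t_2}$. It is an exact model trajectory with $t_2-t_1-1$ steps and endpoints in $K$. Join the pieces cyclically by connectors to obtain a loop $\gamma$.

At least $(1-c/R)T$ of the times before $T$ have $(x_t,u_t)\in Z$, and at most two of these per plan are discarded. Lemma~\ref{lem:kick}(a) bounds the Jacobian of each piece. So, with $C_R$ independent of $\delta$ and $T$,
\begin{align*}
|\gamma|&\ge(1-c/R)T-2N,\\
|\gamma|\,\bar f(\gamma)&\le cT+C_RN,\\
\log\norm{D(\gamma)}&\le N(\Lambda+C_\eta+C_R)+\eta T+2C_\eta\epsilon T .
\end{align*}
As $\delta\to0$ we have $N/T\to0$, and hence
\[
\bar f(\gamma)\le\frac{c}{1-c/R}+o(1),\qquad
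\lambda(\gamma)\le\frac{r+2\eta+2C_\eta\epsilon}{1-c/R}+o(1).
\]
Letting $R\to\infty$ gives $J(r+3\eta+2C_\eta\epsilon)\le c$, which proves the first claim.

For the second claim, use Lemma~\ref{lem:kick}(b) in the same construction. Each piece ends in $K$, so the term $2\log(1+\norm{\Phi_j})$ is absorbed into $C_R$. We obtain $|\gamma|\,\bar\ell(\gamma)\le N(\Lambda+C_\eta+C_R)+\eta T$ without using $d_t$, and conclude as before. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Both limits in $\epsilon$ exist by monotonicity. For the lower bound, let $\epsilon\to0$ and then $\eta\to0$ in Proposition~\ref{prop:converse}, and use Lemma~\ref{lem:convex}.

For the upper bound, take a loop with $\lambda(\gamma)<r$ and choose $\theta\in(0,1)$ with $\lambda(\gamma)<\theta r$. By Gelfand's formula, a fixed power of $\gamma$ satisfies \eqref{eq:goodloop} for all small $\delta$. Algorithm~\ref{alg} has rate $1/m\le r/\Lambda$, and $d_t\le\delta^\kappa$ by Lemma~\ref{lem:exec}. Connectors and incomplete passes add $O(1/m)$ to the average cost. Uniform continuity of $f$ on compact sets gives $\avg f\le\bar f(\gamma)+o(1)$. Take the infimum over $\gamma$. \qed
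\end{proof}

\subsection{The volume formula}
\begin{lemma}[Balancing a loop]\label{lem:balance}
Assume (A4) and (A5). Let $\gamma$ be a loop and let $s>\bar\ell(\gamma)$. There is $j\ge0$ such that, for all large $b$, some loop $\gamma'$ satisfies
\[
\norm{D(\gamma')}\le\tfrac14e^{s|\gamma'|}
\]
and consists of $2^j$ copies of $\gamma^b$ separated by $2^j-1$ maneuvers. The maneuvers are loops whose lengths and actions are bounded independently of $b$.
\end{lemma}
\begin{proof}
For $n=1$ take $j=0$. Let $n\ge2$. By adding fixed connectors, whose Jacobians are invertible, we may assume that (A5) holds at the starting state of $\gamma$. The Jacobians $R$ of the loops in (A5) have $\norm R$ and $|\det R|^{-1}$ uniformly bounded.

For an invertible matrix $D$ with singular values $\sigma_1\ge\dots\ge\sigma_n$, we have $\norm{\wedge^iD}=\sigma_1\cdots\sigma_i$. Define
\[
\Delta_i(D)=\log\norm{\wedge^iD}-\frac in\log|\det D|,\qquad
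\Psi(D)=\max_{0<i<n}\frac{\Delta_i(D)}{\sin(\pi i/n)} .
\]
These functions are nonnegative and subadditive under products, and $\Delta_0=\Delta_n=0$.

Write $D=\sum_k\sigma_k\alpha_k\beta_k^\top$ with orthonormal bases $(\alpha_k)$ and $(\beta_k)$. Choose a maneuver with $R\alpha_1$ parallel to $\beta_n$. Fix $0<i<n$, and put $\alpha=\alpha_1\wedge\dots\wedge\alpha_i$ and $\beta=\beta_1\wedge\dots\wedge\beta_i$. Then
\[
\wedge^iD=\sigma_1\cdots\sigma_i\,\alpha\beta^\top+E,\qquad\norm E=\sigma_1\cdots\sigma_{i-1}\sigma_{i+1}.
\]
The number $\beta^\top(\wedge^iR)\alpha=\det(\beta_k^\top R\alpha_l)_{k,l\le i}$ is zero, because the first column vanishes. So one of the four terms in the expansion of $\wedge^i(DRD)$ drops out, and
\[
\norm{\wedge^i(DRD)}\le3\norm R^i\sigma_1\cdots\sigma_i\norm E
=3\norm R^i\norm{\wedge^{i-1}D}\norm{\wedge^{i+1}D}.
\]
Hence $\Delta_i(DRD)\le\Delta_{i-1}(D)+\Delta_{i+1}(D)+O(1)$, with the same $R$ for every $i$. The addition formula for the sine gives
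\begin{equation}\label{eq:heat}
\Psi(DRD)\le2\cos(\pi/n)\,\Psi(D)+O(1).
\end{equation}

Start from $\gamma^b$ and perform this doubling $j$ times to obtain $\gamma'$. Use \eqref{eq:heat}, $\Psi(D(\gamma)^b)\le b\Psi(D(\gamma))$ and $\Delta_1\le\Psi$. They yield
\[
\log\norm{D(\gamma')}\le2^jb\Bigl(|\gamma|\,\bar\ell(\gamma)+\cos^j(\pi/n)\,\Psi(D(\gamma))\Bigr)+O_j(1),
\]
while $|\gamma'|=2^jb|\gamma|+O_j(1)$. Choose $j$ so that the bracket is less than $s|\gamma|$, and then take $b$ large. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lp}]
In Lemma~\ref{lem:balance}, $\lambda(\gamma')<s$ and $\bar f(\gamma')\to\bar f(\gamma)$ as $b\to\infty$. Hence $J=\Jv$ and $r_{\min}=\inf_\gamma\bar\ell(\gamma)$. Proposition~\ref{prop:converse} and continuity give $\liminf V_\delta(r)\ge J(r)$. The matching upper bound follows from Theorem~\ref{thm:main}, since $V_\delta\le V_{\delta,\epsilon}$.

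The uniform measure on a loop belongs to $\mathcal M$, so the program in \eqref{eq:lp} has value at most $\Jv(r)$. Conversely, let $\mu\in\mathcal M$. Draw an initial state from its state marginal, and run the model with actions drawn from $\mu(\cdot\mid x_t)$. Every pair $(x_t,u_t)$ then has law $\mu$. The first $b$ steps can be closed into a loop by a connector. So the empirical mean of $(f,\ell)$ over these steps almost surely lies within a deterministic distance $O(1/b)$ of $\mathcal S$. As $\mathcal S$ is convex, so does its expectation. Letting $b\to\infty$ gives $(\int f\,d\mu,\int\ell\,d\mu)\in\mathcal S$.

This proves the formula for $r_{\min}$. It also shows that $\Jv(r+\eta)\le\int f\,d\mu$ for every feasible $\mu$ and every $\eta>0$. Continuity of $J=\Jv$ at $r$ completes the proof. \qed
\end{proof}

\subsection{The three regimes}\label{app:phases}
\begin{lemma}[Escape from a tube]\label{lem:escape}
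In the setting of Theorem~\ref{thm:phases}, let $0<\lambda<\lambda^*$. There are $\varepsilon_0,c>0$ with the following property. Let $j\ge1$ and $\varepsilon=\min\{\varepsilon_0,c\delta e^{\lambda j}\}$. For every controller there is a mismatch sequence under which each window $\{ij+1,\dots,(i+1)j\}$ contains a replan or a time with $\norm{(x_t,u_t)-z^*}>\varepsilon$. Consequently,
\begin{equation}\label{eq:escape}
V_\delta(r)\ge c_1\varepsilon^2\,(1/j-r/\Lambda).
\end{equation}
\end{lemma}
\begin{proof}
Split $\R^n=E\oplus F$ into $A$-invariant subspaces, where $E$ corresponds to the eigenvalues of modulus $e^{\lambda^*}$. Choose norms in which $A$ expands $E$ by at least $\alpha$ and has norm at most $\beta$ on $F$, with $\alpha>\max\{\beta,e^\lambda\}$. Every matrix close enough to $A$ preserves the cone $\{|\xi_F|\le|\xi_E|\}$ and multiplies $|\xi_E|$ by at least $e^\lambda$ on it. Choose $\varepsilon_0$ so that this applies to all averages of $\partial_x\hat g$ over the $\varepsilon_0$-ball around $z^*$.

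Fix a unit vector $\xi\in E$. Consider two model trajectories with the same actions, starting at $x\pm\delta\xi$. Suppose that the first $j$ state--action pairs of both lie within $\varepsilon$ of $z^*$. Their difference evolves by averaged Jacobians, so it reaches $3c\delta e^{\lambda j}$ for a suitable fixed $c>0$. This exceeds $2\varepsilon$, a contradiction. Thus one of the two leaves the ball.

At time $ij$, choose $w_{ij}=\pm\delta\xi$ with the sign that leaves the ball under the cached actions. Set $w_t=0$ at all other times. Each window then contains a replan or a step of cost at least $c_1\varepsilon^2$. Counting windows gives \eqref{eq:escape}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:phases}]
(i) Suppose $V_\delta(r)\to0$ along a sequence. In near-optimal controllers, replace every predicted state by $x^*$, keeping the actions and replanning times. By Cauchy--Schwarz, $\avg d\le(\avg f/c_1)^{1/2}\to0$. So $\liminf V_{\delta,\epsilon}(r)=0$ for every $\epsilon>0$. Proposition~\ref{prop:converse} gives $J(s)=0$ for all $s>r$, that is, $r\ge r_c$.

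(ii) We have $J(r)=0$, so $V_\delta(r)\to0$ by Theorem~\ref{thm:main}. Apply \eqref{eq:escape} with $r<\lambda<\lambda^*$ and $j=\lceil\Lambda/\lambda\rceil$. Then $\varepsilon\ge\min\{\varepsilon_0,c\}$ and $1/j-r/\Lambda=(\lambda-r+o(1))/\Lambda$.

(iii) For the lower bound, apply \eqref{eq:escape} with $j=\lfloor\theta\Lambda/r\rfloor$, where $\theta\in(0,1)$. This gives $V_\delta(r)=\Omega(\delta^{2(1-\theta\lambda/r)}/\Lambda)$. Let $\theta\to1$ and $\lambda\to\lambda^*$.

For the upper bound, use controllability of $(A,B)$ and the implicit function theorem. Every $x$ near $x^*$ can be steered to $x^*$ in $n$ steps, with states and actions within $O(\norm{x-x^*})$ of $z^*$. Run Algorithm~\ref{alg} on the equilibrium, using these connectors after the first plan. Each connector ends within $O(\delta)$ of $x^*$. Fix $\lambda\in(\lambda^*,r)$. In a suitable norm, $\hat g(\cdot,u^*)$ is $e^\lambda$-Lipschitz near $x^*$. Until the next replan, the distance to $x^*$ is therefore $O(\delta e^{\lambda m})=O(\delta^{1-\lambda/r})$. The same bound holds during the next connector, and the constants do not accumulate from plan to plan. Thus $\avg f=O(\delta^{2(1-\lambda/r)})$. Let $\lambda\to\lambda^*$.

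Finally, assume (A4) and (A5), so that $J=\Jv$. The equilibrium loop gives $r_c\le\ell(z^*)$. If $\bar f(\gamma)\to0$ along a sequence of loops, their uniform measures concentrate at $z^*$. Since $\ell$ is bounded and continuous, $\bar\ell(\gamma)\to\ell(z^*)$. Hence $r_c=\ell(z^*)=\frac1n\log|\det A|$.

For $r>r_c$ with $r\ge0$, choose $\theta\in(0,1)$ with $\theta r>r_c$. Apply Lemma~\ref{lem:balance} to the equilibrium loop, with $s=\theta r$ and $b=\lfloor c'\Lambda\rfloor$. For a small constant $c'>0$, the resulting loop satisfies \eqref{eq:goodloop} and has length $P=\Theta(\Lambda)$. It lies in a compact set independent of $\delta$, and it spends $O(1)$ steps away from $z^*$. Lemma~\ref{lem:exec} gives $\avg f=O(1/P+1/m+\delta^{2\kappa})=O(1/\Lambda)$. \qed
\end{proof}

\subsection{Mechanical models}
\begin{proof}[of Proposition~\ref{prop:mech}]
Let $(A,B)$ be the linearization at the rest point, and let $u_e$ be the action that holds it. Denote the eigenvalues of $A$ by $\nu_1,\dots,\nu_n$, and define $\bar k$ by $\nu_{\bar k}=\overline{\nu_k}$. An eigenvector for $\nu_k$ is $(e_k,(1-1/\nu_k)e_k)$, where $e_k=e_{\bar k}$ belongs to a real orthonormal eigenbasis of $\nabla^2W(q_e)$. Coordinates below refer to these eigenvectors of $A$.

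\emph{Step 1: a variation that fixes the endpoint.}
Let $\chi(z)=\sum_i\chi_iz^i$ be the characteristic polynomial of $A$, and choose $v$ with $\Gamma v\ne0$. Perturb the action at time $t\in\{0,\dots,n\}$ by $\chi_{n-t}v$. The first-order state response $\xi_t$ has $\xi_0=0$ and $\xi_{n+1}=\chi(A)Bv=0$. The polynomial $\xi(z)=\sum_t\xi_tz^t$ satisfies
\[
(z^{-1}I-A)\xi(z)=z^n\chi(1/z)Bv .
\]
As $|\nu_k|<1$, we have $\xi(z)\ne0$ for $|z|=1$. Let $\zeta_t$ be the $q$-component of $\xi_t$. By \eqref{eq:mech}, $\xi(z)=(\zeta(z),(1-z)\zeta(z))$. Hence $\zeta(z)\ne0$ for $|z|=1$.

The first-order change in the Jacobian over $j>n$ steps is $A^jM$, where
\[
M=\sum_tA^{-t-1}N_tA^t,\qquad N_t(q,p)=-(S_tq,S_tq),\qquad S_t=\nabla^3W(q_e)[\zeta_t].
\]
The real nonzero vector $(e_k,e_k)$ has nonzero coordinates along both eigenvectors $k$ and $\bar k$. Therefore $M_{kl}$ is a nonzero multiple of $\nabla^3W(q_e)[e_k,e_l,\zeta(\nu_l/\nu_k)]$. This is a nonzero linear function of the tensor, as one sees by testing on $\alpha\otimes\alpha\otimes\alpha$ for a generic real $\alpha$. Outside finitely many proper subspaces, all $M_{kl}$ are thus nonzero. For $n=2$, the condition is $W'''(q_e)\ne0$.

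\emph{Step 2: delayed variations move an error in every direction.}
Delaying the perturbation by $s$ steps replaces $M$ by $A^{-s}MA^s$. We claim that, for real $y\ne0$, the vectors $A^{-s}MA^sy$ with $s\ge0$ span $\R^n$. Otherwise some real covector $\omega\ne0$ satisfies
\[
\sum_{k,l}\omega_kM_{kl}\,y_l\,(\nu_l/\nu_k)^s=0\qquad\text{for all }s\ge0 .
\]
The total coefficient of each distinct ratio must then vanish. By regularity, the ratio $\nu_{\bar k}/\nu_k$ arises only from the pair $(k,\bar k)$, so $\omega_ky_{\bar k}=0$ for all $k$.

Pick $k,l$ with $\omega_k\ne0$ and $y_l\ne0$. Then $y_{\bar k}=0$, and $y_k=0$ because $y$ is real. So $l\notin\{k,\bar k\}$. The ratio $\nu_l/\nu_k$ arises only from $(k,l)$ and $(\bar l,\bar k)$. The second term contains $y_{\bar k}=0$ and the first is nonzero, a contradiction. By the Cayley--Hamilton theorem for $X\mapsto A^{-1}XA$, delays $s<n^2$ already suffice.

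\emph{Step 3: from local to global steering.}
Put $j_0=n^2+n+1$ and fix a line $Y$. Map a sequence of $j_0$ actions to its endpoint together with the image of $Y$ under its Jacobian. This map is a submersion at the constant sequence $u_e$. Indeed, controllability of $(A,B)$ moves the endpoint freely, and Step~2 moves the line freely while fixing the endpoint to first order.

Measure angles in an inner product for which $A/\sqrt a$ is orthogonal. The implicit function theorem and compactness of projective space give an $\varepsilon>0$ with the following property. Loops of length $j_0$, with actions within distance $1$ of $u_e$, send any line $Y$ to any line within $\varepsilon$ of $A^{j_0}Y$. By recurrence in the orthogonal group, there is $j\ge j_0$ such that $A^j$ moves every line by less than $\varepsilon/2$. After resting for $j-j_0$ further steps, we can therefore send $Y$ to any line within $\varepsilon/2$ of $Y$. Projective space is connected and compact, so a bounded number of these loops joins any two lines. This is (A5). \qed
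\end{proof}

\end{document}
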